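# Optimal Hedging Points in Stochastic Fluid Models: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how hard it is to choose state-dependent hedging points that minimize the long-run average holding and backlog cost of a single-product fluid production system. The number of states is part of the input, and all holding times are rescaled copies of one fixed distribution $F$ with finite variance. If $F$ is exponential, hedging points whose cost is within a factor $1+\varepsilon$ of the global optimum can be computed in time polynomial in the input length and $\log(1/\varepsilon)$, although the cost is not convex. For every other $F$ there is an $\varepsilon_F>0$ such that achieving the factor $1+\varepsilon_F$ is NP-hard, even with constant demand. Thus, unless P = NP, the exponential law is the only such $F$ that admits a polynomial-time approximation scheme. If the backlog cost is replaced by a bound on the probability of backlog, approximation within some constant factor is NP-hard for every $F$, including the exponential law.

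**Keywords** Hedging points · Stochastic fluid models · Semi-Markov processes · Service-level constraints · Ellipsoid method · Hardness of approximation

## 1 Introduction

Since the work of Kimemia and Gershwin (1983), hedging point policies have been the standard way to run an unreliable machine against a fluctuating demand. Such a policy assigns an inventory target to each state in which capacity covers demand, and steers the inventory to the current target as fast as it can. Its appeal is that a control problem is replaced by the choice of finitely many numbers.

Gürkan, Karaesmen and Özdemir (2007) posed the problem of choosing these numbers for arbitrarily many machine and demand states and general holding times, with either a backlog cost or a service-level constraint. Using sample-path optimization, they treated examples with more than twenty hedging points. They also found that the cost is not convex and that different starting points can lead to different answers, so their method certifies only local optimality. Their experiments used exponential holding times, a choice made mainly for comparison and convenience. Two questions remain. Can globally optimal hedging points be found efficiently? Does the answer depend on the holding time distribution?

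We answer both questions. Fix a distribution $F$ with finite variance, and let every holding time be a rescaled copy of $F$.

1. If $F$ is exponential, the problem with backlog costs can be solved to global optimality within a factor $1+\varepsilon$, in time polynomial in the input length and $\log(1/\varepsilon)$ (Theorem 1).
2. For every other $F$, it is NP-hard to approximate within some constant factor that depends on $F$ (Theorem 2). This covers each fixed uniform, lognormal or deterministic law, and each fixed non-exponential Erlang or Weibull law.
3. The problem with a service-level constraint is NP-hard to approximate within some constant factor for every $F$, even if a small violation of the constraint is allowed (Theorem 3).

The algorithm uses the mean production rates in the different states as its variables. After optimizing a common shift of all hedging points, the cost is convex in these rates. The change of variables has no closed form, but it is a monotone operator, and this lets us invert it in polynomial time.

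The hardness comes from an interaction between two hedging points that are visited in succession. The slope of this interaction is the difference between the tail of $F$ and the tail of its equilibrium distribution. It vanishes identically only for the exponential law, and any nonzero interaction suffices to encode MAX-CUT.

Section 2 reviews related work and Section 3 states the problems. Section 4 gives the algorithm, Section 5 the hardness results, and Section 6 our conclusions. The lemmas are proved in Appendices 1–4.

## 2 Literature

Earlier work concerns either the structure of good policies or methods for tuning them.

On the structural side, Akella and Kumar (1986) and Bielecki and Kumar (1988) solved the two-state Markovian problem. Sethi et al. (2002) survey the optimality of hedging point policies for general Markovian systems. For such systems, Sharifnia (1988) derived the stationary distribution under given hedging points, and Liberopoulos and Hu (1995) obtained ordering properties of the optimal ones. With non-exponential holding times, optimal controls depend on elapsed times (Hu and Xiang 1995). Ciprut et al. (1998) computed the best single hedging point for a non-Markovian machine. Brémaud et al. (1997) established stability for general stationary environments, and our construction of the stationary regime is of the same backward type as theirs.

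On the computational side, Caramanis and Liberopoulos (1992), Haurie et al. (1994) and Gürkan et al. (2007) combine perturbation analysis with local search. Aksamit et al. (2026) give matrix-analytic sensitivity formulas for Markovian fluid models. Global guarantees for gradient methods are known for finite-horizon base-stock problems (Kunnumkal and Topaloglu 2008; Bhandari and Russo 2024), including ones with Markov-modulated demand (Chen et al. 2024). They are also known for objectives that become convex after a change of variables (Fatkhullin et al. 2024). The rates in these works depend on conditioning constants, such as a lower bound on how much the change of variables separates points. A hedging point that is rarely reached makes such constants very poor. Theorem 1 needs none of them.

Known hardness results have other sources. Halman et al. (2009) prove hardness of exact finite-horizon inventory control, but that problem has a fully polynomial approximation scheme. Littman (1994) and Vlassis et al. (2012) prove that optimizing memoryless controllers for general partially observed processes is hard. Theorem 2 is related in spirit, since a hedging point policy ignores the age of the current state. Here, however, the age is the only ignored variable, the dynamics are one-dimensional, and the running cost is convex. We know of no earlier polynomial-time algorithm or hardness result for the hedging point problem with arbitrarily many states.

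Several of our tools are borrowed. Obtaining convexity by passing to mean quantities goes back to the linear programs of Manne (1960), and was used in inventory theory by Feng and Shanthikumar (2018). Lüthi (1985) applied the ellipsoid method to monotone operators. Doubling of levels is in the spirit of Latouche and Ramaswami (1993). Our bilinear form of MAX-CUT follows Alon and Naor (2006).

## 3 Problem description

We use the model of Gürkan et al. (2007). The machine has states $i=1,\dots,K$ with capacities $r_i\ge0$. The demand has states $j=1,\dots,M$ with rates $d_j>0$. The two state processes are independent semi-Markov processes with irreducible transition matrices.

Throughout, $F$ is a distribution on $(0,\infty)$ with mean 1 and finite variance, and $\tau$ has law $F$. In an *$F$-instance*, each holding time is the mean holding time of its state multiplied by an independent copy of $\tau$. The input consists of the rates, means, transition probabilities and cost coefficients, all rational and written in binary. We write $L$ for its length.

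Let $\xi(t)\in S$ be the pair of current states. For $k=(i,j)$ put $a_k=r_i-d_j$ and $b_k=d_j$. State $k$ is *deficient* if $a_k<0$. As is customary, the machine works at full capacity in deficient states. Each state in the set $S_0$ of non-deficient states has a hedging point $z_k$, and the inventory level obeys

$$
\dot X(t)=u_{\xi(t)}(X(t)),\qquad 
u_k(x)=\begin{cases}a_k& k\notin S_0\ \text{ or }\ x<z_k,\\ 0& k\in S_0,\ x=z_k,\\ -b_k& k\in S_0,\ x>z_k.\end{cases}\tag{3.1}
$$

For a fixed path of $\xi$, the level $X(t)$ is nondecreasing and 1-Lipschitz in $X(0)$. It is nondecreasing in $z$, and a common shift of $X(0)$ and $z$ shifts it by the same amount. These properties are immediate over one sojourn and are preserved under composition.

With $\pi_k$ the long-run fraction of time spent in state $k$, every instance is required to satisfy the stability condition

$$\mu:=\sum_{k\in S}\pi_ka_k>0.\tag{3.2}$$

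Start from $X(0)=0$ in any fixed state, and write

$$\langle f\rangle_z=E\Big[\limsup_{T\to\infty}\frac1T\int_0^Tf(X(t))\,dt\Big].$$

Let $c(x)=c^+x^++c^-x^-$ with $c^+,c^->0$. The *unconstrained problem* is

$$J^*=\inf_z J(z),\qquad J(z)=\langle c\rangle_z.\tag{3.3}$$

Let $H(z)=\langle x^+\rangle_z$ and $P_{blog}(z)=\langle I_{\{x<0\}}\rangle_z$. For rational $\delta\in(0,1]$, the *constrained problem* is

$$H^*(\delta)=\inf\{H(z): z\ge0,\ P_{blog}(z)\le\delta\}.\tag{3.4}$$

These are problems (3.1) and (5.11) of Gürkan et al. (2007). Optimality always refers to the class of hedging point policies.

## 4 Exponential holding times

**Theorem 1** *Let $F$ be exponential. There is a deterministic algorithm that, given an $F$-instance and $\varepsilon\in(0,1)$, returns rational hedging points $z$ with $J(z)\le(1+\varepsilon)J^*$. Its running time is polynomial in $L$ and $\log(1/\varepsilon)$.*

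If no state is deficient, then $z=0$ has zero cost. We therefore assume that some state is deficient. The process $\xi$ is then an irreducible Markov chain with $n\ge2$ states and a rational generator $Q$. We take it to be stationary and defined for all real times.

We write $|\cdot|$ for the Euclidean norm. The symbol $\Gamma$ denotes a number $2^{p(L)}$, where $p$ is a universal polynomial that may be increased finitely many times. Solutions of nonsingular linear systems formed from the data have polynomial length, so their nonzero entries lie between $1/\Gamma$ and $\Gamma$ in absolute value.

The proof rests on four lemmas. The first two, proved in Appendix 1, show that a given policy can be evaluated.

**Lemma 1** *For each $z$, Eq. 3.1 has a stationary solution $X^z$, determined by the past of $\xi$, with the following properties.*

*(a) $J(z)=E\,c(X^z)$ and $E(X^z)^2\le\Gamma(1+|z|)^2$.*

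*(b) $X^{z+t\mathbf 1}=X^z+t$ and $|X^z-X^{z'}|\le|z-z'|$.*

*(c) The solution $X$ started at time 0 from $\bar z=\max\{z_k:a_k>0\}$ satisfies*
$$\int_0^\infty E|X(t)-X^z(t)|\,dt\le\Gamma(1+|z|)^3 .$$

Define
$$m_k(z)=E[X^z;\xi=k],\qquad w_k(z)=E[\dot X^z;\xi=k].$$
Thus $w_k/\pi_k+b_k$ is the mean production rate in state $k$. For $\varphi(x)$ equal to $x$, $(x-s)^+$ or $(s-x)^+$, stationarity of $\varphi(X^z)I_{\{\xi=k\}}$ gives

$$E[\varphi'(X^z)\dot X^z;\xi=k]+\sum_lQ_{lk}E[\varphi(X^z);\xi=l]=0.\tag{4.1}$$

The value of $\varphi'$ at $s$ is immaterial, because $\dot X=0$ at almost every time at which $X=s$. In particular, $w=-Q^\top m$. Hence $w$ is $\Gamma$-Lipschitz, and $w(z+t\mathbf 1)=w(z)$. It takes values in the polytope

$$\mathcal W=\Big\{w:\ \sum_kw_k=0,\quad w_k=\pi_ka_k\ (k\notin S_0),\quad -\pi_kb_k\le w_k\le\pi_ka_k\ (k\in S_0)\Big\}.$$

**Lemma 2** *For rational $z$, the quantities $J(z)$ and $w(z)$ can be computed within $\theta$ in time polynomial in $L$, the length of $z$, and $\log(1/\theta)$.*

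The next two lemmas, proved in Appendix 2, show that the cost is convex in $w$ and that $w$ can be inverted.

**Lemma 3** *If $w(z)=\sum_lp_lw(z^l)$ is a finite convex combination, then $J(z+t\mathbf 1)\le\sum_lp_lJ(z^l)$ for some $t\in\mathbf R$.*

**Lemma 4** *Given rational $\bar w\in\mathcal W$ and $\theta\in(0,1)$, one can compute $z$ with $|w(z)-\bar w|\le\theta$ and $|z|\le\Gamma/\theta$, in time polynomial in $L$, the length of $\bar w$, and $\log(1/\theta)$.*

We also use a standard result (Grötschel et al. 1988, Section 4.3): weak linear optimization over a convex body with known inner and outer balls reduces in polynomial time to weak membership. Applied to a truncated epigraph, it has the following consequence. A convex function with a known Lipschitz constant on an explicit rational polytope can be minimized within $\theta$ using approximate function values. The time is polynomial in $\log(1/\theta)$ and in the encoding lengths of the polytope, the Lipschitz constant and a bound on the function.

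*Proof of Theorem 1* A sojourn of length $T$ in a deficient state $k$ costs at least $\min(c^+,c^-)|a_k|T^2/4$. Hence $J^*\ge1/\Gamma$, and it suffices to achieve any prescribed additive error $\varepsilon'$ in time polynomial in $L$ and $\log(1/\varepsilon')$.

For $w\in\mathcal W$ define
$$\Phi(w)=\inf\Big\{\sum_lp_lJ(z^l):\ \sum_lp_lw(z^l)=w\Big\},$$
where the infimum is over finite convex combinations and $\inf\emptyset=\infty$. This function is convex and has infimum $J^*$. By Lemma 3 and the shift invariance of $w$,

$$\Phi(w(z))=\min_tJ(z+t\mathbf 1).\tag{4.2}$$

We next bound $\Phi$ away from the boundary of $\mathcal W$. Define $w^\circ\in\mathcal W$ by
$$w^\circ_k=\pi_k\big(a_k-\lambda(a_k+b_k)\big)\quad(k\in S_0),\qquad \lambda=\frac{\mu}{\sum_{k\in S_0}\pi_k(a_k+b_k)}\in(0,1).$$
Within its affine hull, $\mathcal W$ contains a ball about $w^\circ$ of radius $\rho\in[1/\Gamma,1]$. For $0<\eta\le1/4$ put $\mathcal W_\eta=w^\circ+(1-\eta)(\mathcal W-w^\circ)$, and define $\mathcal W_{2\eta}$ and $\mathcal W_{3\eta}$ likewise. In the chain $\mathcal W_{3\eta}\subset\mathcal W_{2\eta}\subset\mathcal W_\eta\subset\mathcal W$, each set contains the $\eta\rho$-neighborhood of the preceding one.

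By Lemma 4, every point of $\mathcal W$ is within $\eta\rho/2$ of the compact set $\{w(z):|z|\le\Gamma/\eta\}$. By the separating hyperplane theorem, the convex hull of this set contains $\mathcal W_\eta$. Lemma 1(a) now gives $0\le\Phi\le\Gamma/\eta$ on $\mathcal W_\eta$. In particular, $\Phi(w^\circ)\le\Gamma$. By convexity, $\Phi$ is $\Gamma/\eta^2$-Lipschitz on $\mathcal W_{2\eta}$, and
$$\inf_{\mathcal W_{3\eta}}\Phi\le J^*+3\eta\Gamma .$$
Choose $\eta$ so that $3\eta\Gamma\le\varepsilon'/3$.

We can evaluate $\Phi$ at a rational point $w\in\mathcal W_{3\eta}$ as follows. Use Lemma 4 to find $z$ with $|w(z)-w|\le\theta\le\eta\rho$. Then $w(z)\in\mathcal W_{2\eta}$, so $|\Phi(w(z))-\Phi(w)|\le\theta\Gamma/\eta^2$. The function $t\mapsto J(z+t\mathbf 1)=E\,c(X^z+t)$ is convex and $\Gamma$-Lipschitz, and its minimizers satisfy $|t|\le\Gamma(1+|z|)$. By Lemma 2 it can be minimized to any accuracy in polynomial time. By Eq. 4.2, this yields both an approximation of $\Phi(w)$ and hedging points whose cost is approximately $\Phi(w)$.

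Finally, minimize $\Phi$ over $\mathcal W_{3\eta}$ within $\varepsilon'/3$ by the result quoted above. This step is void if $\mathcal W$ is a point. One more evaluation at the point found, with accuracy $\varepsilon'/3$, gives the required hedging points. □

## 5 General holding times and service-level constraints

**Theorem 2** *If $F$ is not exponential, there is an $\varepsilon_F>0$ such that it is NP-hard to find, for a given $F$-instance, hedging points with $J(z)\le(1+\varepsilon_F)J^*$. This holds even if $M=1$, $c^+=c^-=1$, and all rates and mean holding times come from a finite set that depends only on $F$.*

**Theorem 3** *For every $F$, exponential or not, there is an $\varepsilon_F>0$ such that the following task is NP-hard, even if $M=1$. Given an $F$-instance and a $\delta$ for which problem (3.4) is feasible, find $z\ge0$ with*
$$P_{blog}(z)\le\delta+\varepsilon_F\quad\text{and}\quad H(z)\le(1+\varepsilon_F)H^*(\delta).$$

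Both proofs use the same reduction. The running cost is $f(x)=|x|$ for Theorem 2, and
$$f(x)=\ell(x):=x^++3I_{\{x<0\}}$$
for Theorem 3. We write $J_f$ for $J$ in the first case and for $H+3P_{blog}$ in the second.

### 5.1 Encoding a graph in a production system

Let $(\mathcal V,\mathcal E)$ be a graph without loops or isolated vertices. Parallel edges are allowed. For $s\in\{0,1\}^{\mathcal V}$, let $\mathrm{cut}(s)$ be the fraction of edges whose ends receive different values. Its maximum $\mathrm{cut}^*$ is at least $1/2$. Håstad (2001) proved that it is NP-hard to approximate $\mathrm{cut}^*$ within any factor greater than $16/17$. Replace each edge by two opposite arcs, and fix
$$\eta=1/400 .$$

The system has constant demand rate $N^2$, where $N$ is a large integer that does not depend on the graph. Its machine states form the components in Table 1. There is one *source* for each vertex and one *sink* for each arc. Only these states have hedging points.

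**Table 1** Components of the reduction

| Component | States | Capacity | Mean holding time | Limit effect on a level $e$ as $N\to\infty$ |
|---|---|---|---|---|
| Source, hedging point $x$ | 1 | $2N^2$ | $1/N$ | jumps to $x$ |
| Slow sink, hedging point $y$ | 1 | $N^2+1$ | $1$ | $\min(y,e+t)$ at time $t$ |
| Fast sink, hedging point $y$ | 1 | $N^2+1$ | $1/N$ | jumps to $\min(y,e)$ |
| Drop of size $a>0$ | $N$ in series | $0$ | $a/N^3$ each | jumps to $e-a$ |
| Wait of length $t$ | 1 | $N^2-1/N$ | $t$ | stays at $e$ |

A drop of size 0 is omitted. A *weight* is a nonzero positive measure $\omega$ with finitely many rational atoms in $[0,\infty)$ and rational masses. We write $|\omega|$ for its total mass. A *test* with weight $\omega$ draws $a$ from $\omega/|\omega|$, performs a drop of size $a$, and ends with a wait of length $|\omega|$. Its limiting expected cost from level $x$ is $\int f(x-a)\,\omega(da)$.

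A *gadget* consists of four weights $\lambda,\lambda',\omega_U,\omega_W$. Put $Z=|\lambda|+|\lambda'|+2$. The machine runs through independent cycles. Each cycle draws an arc $(u,v)$ uniformly and follows one of these routes:

- with probability $\lambda(\{a\})/Z$: source $u$, drop $a$, sink $(u,v)$, test $\omega_W$;
- with probability $\lambda'(\{a\})/Z$: source $v$, drop $a$, sink $(u,v)$, test $\omega_W$;
- with probability $1/Z$ each: source $u$ or source $v$, followed by test $\omega_U$.

Sinks are slow when $f=|\cdot|$ and fast when $f=\ell$.

Give each drop and wait its own states. The sequence of states is then an irreducible Markov chain. Indeed, a cycle can first draw its source and then draw the rest of its route conditionally on that source, and the route after a sink does not depend on the route before it. For fixed $N$ there are $O(|\mathcal E|)$ states. The expected excess of capacity over demand in one cycle is $N-O(1)$, so condition (3.2) holds for large $N$.

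Let $U(x)=\int f(x-a)\,\omega_U(da)$ and $W(x)=\int f(x-a)\,\omega_W(da)$. The limiting cost of a sink and its test, entered at level $e$, is

$$G(e,y)=\begin{cases}E\big[\int_0^\tau f(\min(y,e+t))\,dt+W(\min(y,e+\tau))\big]&\text{for a slow sink},\\ W(\min(y,e))&\text{for a fast sink}.\end{cases}$$

Suppose that $u$, $v$ and $(u,v)$ have hedging points $x$, $x'$ and $y$. Then $Z$ times the limiting cost of a cycle that draws $(u,v)$ is

$$C(x,x',y)=\int G(x-a,y)\,\lambda(da)+\int G(x'-a,y)\,\lambda'(da)+U(x)+U(x').\tag{5.1}$$

A *ramp* is a function that equals 0 to the left of an interval with rational endpoints, rises linearly to 1 on it, and equals 1 to its right.

**Definition 1** A gadget is *good* if there are constants $C_0$ and $\kappa>0$, ramps $\chi$ and $\chi_0$, and a continuous function $h$ that is constant near each of $\pm\infty$, such that the following hold.

(i) $C\ge g-\kappa\eta$ on $\mathbf R^3$, where
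$$g(x,x',y)=C_0+\kappa\,\chi_0(y)\big(\chi(x)-\chi(x')\big)+h(x)-h(x').$$

(ii) There are $x^0,x^1,y^0,y^1\ge0$ such that, for $s,s'\in\{0,1\}$ and $t=(1-s)s'$,
$$C(x^s,x^{s'},y^t)\le C_0-\kappa t+h(x^s)-h(x^{s'})+\kappa\eta .$$
If $f=\ell$, we also require that no wait has limiting level 0 at these four triples.

The next lemma, proved in Appendix 3, passes from the limit to an actual instance.

**Lemma 5** *For a good gadget there are an integer $N$ and a constant $\Theta>0$, both independent of the graph, with the following properties.*

*(a) From any rational $z$ one can compute in polynomial time an $s\in\{0,1\}^{\mathcal V}$ with*
$$\Theta J_f(z)\ge C_0-\tfrac{\kappa}{2}\mathrm{cut}(s)-2\kappa\eta .$$

*(b) There is a $z^\circ\ge0$ with $\Theta J_f(z^\circ)\le C_0-\frac\kappa2\mathrm{cut}^*+2\kappa\eta$.*

Consequently, any $z$ satisfying

$$\Theta J_f(z)\le\Theta J_f(z^\circ)+\kappa\eta\tag{5.2}$$

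yields a cut with $\mathrm{cut}(s)\ge\mathrm{cut}^*-10\eta\ge0.95\,\mathrm{cut}^*$. Since $0.95>16/17$, finding such a $z$ is NP-hard.

### 5.2 The unconstrained problem

Suppose that a slow sink is entered at distance $s$ below its hedging point. Suppose also that stock costs 1 per unit of time during the sojourn, and that each unit present at its end saves 1 later. Up to a constant, the net expected cost is

$$\Psi(s)=E\Big[\int_0^\tau\min(s,t)\,dt-\min(s,\tau)\Big].$$

Since $E\tau=1$, we have $\Psi(s)=0$ for $s\le0$. For almost every $s>0$,

$$\Psi'(s)=E(\tau-s)^+-P(\tau>s).\tag{5.3}$$

Thus $\Psi$ is 1-Lipschitz. It is bounded because $E\tau^2<\infty$. If $\Psi$ is constant, then $\psi(s)=E(\tau-s)^+$ solves $\psi'=-\psi$ with $\psi(0)=1$, and so $F$ is exponential.

For every other $F$, the function $\Psi$ is bounded and nonconstant, hence neither convex nor concave. Appendix 4 uses its curvature of both signs to prove the next lemma.

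**Lemma 6** *If $F$ is not exponential, there is a good gadget for $f=|\cdot|$.*

*Proof of Theorem 2* Take the gadget of Lemma 6 and the integer $N$ of Lemma 5. They consist of finitely many rational numbers that depend only on $F$, so the instance can be built from the graph in polynomial time. We have $0<\Theta J(z^\circ)\le C_0+2\kappa\eta$. Put $\varepsilon_F=\kappa\eta/(C_0+2\kappa\eta)$. Then every $z$ with $J(z)\le(1+\varepsilon_F)J^*$ satisfies (5.2). □

**Corollary 1** *Assume P ≠ NP. Problem (3.3) for $F$-instances has a polynomial-time approximation scheme if and only if $F$ is exponential.*

### 5.3 The constrained problem

Here the discontinuity of $\ell$ takes the place of $\Psi$. The next lemma is also proved in Appendix 4.

**Lemma 7** *For every $F$ there is a good gadget for $f=\ell$, with $C_0=12$ and $\kappa=1$.*

*Proof of Theorem 3* Apply Lemma 5 to this gadget, and note that $\Theta H(z^\circ)\le13$. Choose $\varepsilon_F$ so that $1/\varepsilon_F$ is an integer and $\varepsilon_F(13+6\Theta)\le\eta$.

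Suppose that a polynomial-time algorithm performs the stated task. Run it for $\delta=\varepsilon_F,2\varepsilon_F,\dots,1$, stopping any run that exceeds its time bound. One of these values satisfies $P_{blog}(z^\circ)\le\delta\le P_{blog}(z^\circ)+\varepsilon_F$. For this value $z^\circ$ is feasible, so the output satisfies
$$H(z)+3P_{blog}(z)\le(1+\varepsilon_F)H(z^\circ)+3P_{blog}(z^\circ)+6\varepsilon_F .$$
This implies (5.2). The best of the cuts obtained from the outputs therefore has value at least $0.95\,\mathrm{cut}^*$. □

*Remark 1* The same reductions rule out randomized polynomial-time algorithms unless NP ⊆ BPP. They therefore also limit simulation-based methods, whenever $F$ can be sampled efficiently.

## 6 Conclusions

We have classified the worst-case complexity of the two problems of Gürkan et al. (2007) for holding times that are rescaled copies of a fixed law with finite variance. With backlog costs, the exponential law gives a polynomial-time problem despite non-convexity, and every other law gives an NP-hard one. With a bound on the backlog probability, every law gives an NP-hard problem. The unconstrained examples of that paper thus lie in the tractable class, while its general model does not, unless P = NP.

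Our algorithm nests two ellipsoid methods, and we make no claim about its practical speed. The constants $\varepsilon_F$ are small, and the hard instances use specially built transition graphs. It remains open whether some constant approximation factor can be achieved for each fixed $F$, and which transition structures remain tractable under general holding times.

## Appendix 1: Stationary regime and evaluation

*Proof of Lemma 1* Let $\underline z=\min_kz_k$ and $q=\max_k|Q_{kk}|$. Let $\bar v$ be the largest of the numbers $|a_k|$ and $b_k$. Choose a state $k^*$ with $a_{k^*}>0$ and $z_{k^*}=\bar z$.

*Construction.* A path that starts at or below $\bar z$ stays there. Below $\underline z$ the drift is $a_\xi$. Hence the path started from $\bar z$ at time $-T$ stays at or above $\underline z-R(t)$, where
$$R(t)=\sup_{s\le t}\Big(-\int_s^ta_{\xi(s')}\,ds'\Big).$$

Solve the Poisson equation for $a$ under the time-reversed chain. This writes $-\int_{-t}^0a_\xi$ as $M(t)-\mu t$ plus a term bounded by $\Gamma$. Here $M$ is a compensated jump martingale, with jumps bounded by $\Gamma$ and jump rate at most $q$. For some $\theta\ge1/\Gamma$, the process $\exp(\theta(M(t)-\mu t))$ is therefore a supermartingale. It follows that $P(R>\Gamma+x)\le e^{-x/\Gamma}$.

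The paths started from $\bar z$ at time $-T$ decrease as $T$ grows. Their limit $X^z$ is a stationary solution and satisfies the moment bound in (a). Part (b) follows from the monotonicity and shift properties stated after Eq. 3.1.

*Time to reach a hedging point.* The hedging points divide $(-\infty,\bar z]$ into open bands. In each band the drift is a fixed vector $v\in\mathbf R^S$, and $v\ne0$ because $v_{k^*}>0$. Let $\mu_v=\pi\cdot v$, and let $g$ solve $Qg=\mu_v\mathbf 1-v$ with $\pi\cdot g=0$. Until the band is left, $M(t)=X(t)+g_{\xi(t)}-\mu_vt$ is a martingale.

If $\mu_v\neq0$, then $|\mu_v|\ge1/\Gamma$, and optional stopping bounds the mean exit time of a bounded band by $\Gamma(1+|z|)$. In the unbounded band $\mu_v=\mu>0$, and the bound from level $x$ is $\Gamma(1+|z|+|x|)$.

If $\mu_v=0$, then $g$ is not constant. Put $s_k=\sum_lQ_{kl}(g_l-g_k)^2$, so that $\bar s=\pi\cdot s\ge1/\Gamma$. Let $g'$ solve $Qg'=\bar s\mathbf 1-s$ with $\pi\cdot g'=0$. Then $(M(t)-M(0))^2+g'_{\xi(t)}-\bar st$ is a martingale, which bounds the mean exit time by $\Gamma(1+|z|)^2$.

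*Forgetting the initial level.* Call a time interval *capturing* if $\xi$ is constant on it and the final level, as a function of the starting level, is constant near the actual starting level. Suppose that the level equals some $z_k\le\bar z$, in any state. Put $\rho=\min(a_{k^*},b_k)/q$ and consider the following event.

1. The chain reaches $k^*$ within time $\rho/(4\bar v)$.
2. It stays there for a time between $\rho/a_{k^*}$ and $2\rho/a_{k^*}$.
3. It then reaches $k$ within time $\rho/(4\bar v)$.
4. It stays there for a time between $3\rho/b_k$ and $4\rho/b_k$.

This event takes time at most $7/q$. It can be realized by $O(n)$ prescribed jumps, each with rate at least $1/\Gamma$ and each in a time window of length at least $1/\Gamma$. Its probability is therefore at least $1/\Gamma$, after increasing $\Gamma$.

If the interval in step 2 is not capturing, the level rises during it by between $\rho$ and $2\rho$. Step 4 then starts in $[z_k+\rho/2,\,z_k+5\rho/2]$ and is capturing. Repeat these trials until one succeeds, and let $\sigma_x$ be the time at which it ends, starting from level $x\le\bar z$. From any initial state,
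$$E\sigma_x\le\Gamma\big((1+|z|)^2+|x|\big).$$

The map from the initial level $x$ to the level $X_x(t)$ is 1-Lipschitz, and it is locally constant at $x$ if $\sigma_x\le t$. Hence, for $x<x'\le\bar z$,
$$\int_0^\infty E|X_{x'}(t)-X_x(t)|\,dt\le\int_x^{x'}E\sigma_y\,dy .$$
Conditioning on time 0 and taking $x=X^z(0)$ and $x'=\bar z$ gives (c).

The distance between two solutions is nonincreasing, so the last display also shows that it tends to 0 almost surely. A path that starts above $\bar z$ reaches $\bar z$ in finite time, since no drift is positive there and the drift in $k^*$ is negative. The ergodic theorem now gives $J(z)=E\,c(X^z)$. □

*Proof of Lemma 2* Since $w=-Q^\top m$, it suffices to approximate $E[(X^z)^\pm;\xi=k]$. We make three approximations.

First, let $T$ be an independent exponential time of rate $\gamma$, and start $X$ from $\bar z$. By Lemma 1(c), replacing $(X^z,\xi)$ by $(X(T),\xi(T))$ causes an error of at most $\gamma\Gamma(1+|z|)^3$.

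Second, choose a lattice $h\mathbf Z$ that contains all the $z_k$. Let $Y$ start from $\bar z$ and jump by $h\,\mathrm{sign}\,u_\xi(Y)$ at rate $|u_\xi(Y)|/h$. Each $u_k$ is nonincreasing, so the drift of $(Y-X)^2$ is
$$2(Y-X)\big(u_\xi(Y)-u_\xi(X)\big)+h|u_\xi(Y)|\le h\bar v .$$
Thus $E|Y(T)-X(T)|\le(h\bar v/\gamma)^{1/2}$.

Third, discard the paths on which $Y$ leaves $[-B,B]$ before time $T$. Let $V$ be $|\bar z|$ plus the total variation of $Y$ on $[0,T]$. The error is at most $EV^2/B$, and $EV^2\le2\bar z^2+4\bar v^2/\gamma^2+2h\bar v/\gamma$.

We can therefore choose $\gamma$, $h$ and $B$ of polynomial length so that all three errors are as small as required. What remains is a finite Markov chain, killed at rate $\gamma$, with exponentially many levels.

For a block of consecutive levels we keep a *record*. For each of the two end levels and each initial state, it lists:

- the probability of leaving the block before $T$, by side and by state;
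- the probability of being killed first, by state;
- the expectation, on each of these killing events, of the distance from $Y(T)$ to the bottom of the block.

The record of the union of two adjacent blocks is obtained by summing over the crossings of their common boundary. This requires inverting $I-P$ for a nonnegative matrix $P$ of order $2n$. Killing may precede the first jump, so the row sums of $P$ are at most $1-\gamma/(\gamma+q+\bar v/h)$. The record of a single level comes from a system of order $n$ with the same bound.

Cut the lattice in $[-B,B]$ at 0 and at the $z_k$. This leaves $O(n)$ single levels and $O(n)$ stretches on which the rates and the sign of $Y$ are constant. Within a stretch, the record of a block depends only on its length. The record of the stretch is therefore found by repeated doubling, with $O(\log(B/h))$ unions. A final linear system of order $O(n^2)$, with the same row sum bound, joins the pieces and gives the required expectations.

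There are polynomially many operations. Each is Lipschitz with constant $2^{\mathrm{poly}}$ in a $2^{-\mathrm{poly}}$-neighborhood of its exact input. The product of these constants is again $2^{\mathrm{poly}}$, so it suffices to round to polynomially many bits after each operation. □

## Appendix 2: Convexity and inversion

*Proof of Lemma 3* The vector $m(z)-\sum_lp_lm(z^l)$ lies in the kernel of $Q^\top$, so it is a multiple of $\pi$. After shifting $z$, we may assume that it is zero.

Let $E$ and $P$ refer to the stationary law of $(X,\dot X,\xi)$ under $z$. Let $\tilde E$ and $\tilde P$ refer to the mixture of the corresponding laws under the $z^l$. The two laws give the same probability to each state and have the same first moment in each state. Hence we can define
$$\Delta_k(s)=(\tilde E-E)[(X-s)^+;\xi=k]=(\tilde E-E)[(s-X)^+;\xi=k].$$
This function is Lipschitz and vanishes at $\pm\infty$. For almost every $s$,
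$$\Delta_k'(s)=-(\tilde P-P)(X>s,\xi=k)=(\tilde P-P)(X<s,\xi=k).$$

Let $u_k$ be the drift (3.1) under $z$. We claim that

$$(Q^\top\Delta)_k(s)\le u_k(s)\Delta_k'(s)\quad\text{for almost every }s.\tag{A.1}$$

Suppose first that $k\in S_0$ and $s>z_k$. On $\{X>s,\xi=k\}$ we have $\dot X=-b_k$ under $P$ and $\dot X\ge-b_k$ under $\tilde P$. Equation 4.1 with $\varphi=(x-s)^+$ gives
$$(Q^\top\Delta)_k=-(\tilde E-E)[\dot X;X>s,\xi=k]\le-b_k\Delta_k'.$$
Suppose next that $k\notin S_0$ or $s<z_k$. On $\{X<s,\xi=k\}$ we have $\dot X=a_k$ under $P$ and $\dot X\le a_k$ under $\tilde P$. Equation 4.1 with $\varphi=(s-x)^+$ gives
$$(Q^\top\Delta)_k=(\tilde E-E)[\dot X;X<s,\xi=k]\le a_k\Delta_k'.$$
This proves (A.1).

Put $D_k=\max(-\Delta_k,0)$ and $e_k=(Q^\top D)_k-u_kD_k'$. Where $\Delta_k<0$, inequality (A.1) and the nonnegativity of the off-diagonal entries of $Q$ give $e_k\ge0$. Elsewhere $D_k=0$ and $D_k'=0$ almost everywhere, so again $e_k\ge0$. Since $\sum_k(Q^\top D)_k=0$,
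$$0\le\sum_k\int e_k\,ds=-\sum_k\int u_kD_k'\,ds=-\sum_{k\in S_0}(a_k+b_k)D_k(z_k)\le0 .$$
Hence $e_k=0$ almost everywhere for all $k$, and $D_k(z_k)=0$ for $k\in S_0$.

Take a state $k$ with $a_k>0$. From $e_k=0$ we obtain $u_kD_k'\ge-|Q_{kk}|D_k$. Thus $e^{|Q_{kk}|s/a_k}D_k(s)$ is nondecreasing for $s\le z_k$, and $e^{-|Q_{kk}|s/b_k}D_k(s)$ is nonincreasing for $s\ge z_k$. Both functions are nonnegative and vanish at $z_k$, so $D_k\equiv0$.

Whenever $D_k\equiv0$, the equation $e_k=0$ forces $D_l\equiv0$ for every $l$ with $Q_{lk}>0$. By irreducibility, $D\equiv0$. Therefore
$$\sum_lp_lJ(z^l)-J(z)=(c^++c^-)\sum_k\Delta_k(0)\ge0.\qquad\square$$

*Proof of Lemma 4* Differences of points of $\mathcal W$ vanish outside $S_0$, so we regard them as vectors in $\mathbf R^{S_0}$. For notational convenience, put $z_k=0$ in deficient states.

*Monotonicity.* Let $X=X^z$ and $X'=X^{z'}$. In each state the drift is a nondecreasing function of $z_\xi-X$. Hence
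$$(\dot X-\dot X')(z_\xi-z'_\xi)\ge(\dot X-\dot X')(X-X').$$
The right side is the derivative of the stationary process $(X-X')^2/2$, so it has mean zero. Therefore

$$(z-z')\cdot\big(w(z)-w(z')\big)\ge0.\tag{A.2}$$

*A lower bound.* Put $\bar u_k=\bar w_k/\pi_k$. This number lies in $[-b_k,a_k]$ for $k\in S_0$, and equals $a_k$ otherwise. Hence $(\dot X-\bar u_\xi)(z_\xi-X)\ge0$. Since $\pi\cdot\bar u=0$, we can write $\bar u=Qg$ with $|g|\le\Gamma$. Using $E[\dot XX]=0$ and $w=-Q^\top m$, we obtain

$$z\cdot\big(w(z)-\bar w\big)\ge-\bar u\cdot m(z)=g\cdot w(z)\ge-\Gamma.\tag{A.3}$$

*Solving the equation.* Fix a value $\Gamma\ge1$ for which (A.3) holds. Put $\gamma=\theta^2/(16\Gamma)$, $R=8\Gamma/\theta$, and
$$\mathcal T(z)=w(z)-\bar w+\gamma z .$$
This map has a known Lipschitz constant $\Lambda$ of polynomial length. By (A.2), it is strongly monotone with modulus $\gamma$, so it has a unique zero $z^*$. By (A.3), $\gamma|z^*|^2\le\Gamma$, that is, $|z^*|\le R/2$. Since $\gamma R=\theta/2$, any $z$ with $|z|\le R$ and $|\mathcal T(z)|\le\theta/2$ is an acceptable output.

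Run the central-cut ellipsoid method from the ball of radius $R$. At a center $z$ with $|z|>R$, cut with normal $z$. Otherwise use Lemma 2 to compute $\tilde{\mathcal T}$ within $\theta'\le\theta/8$ of $\mathcal T(z)$. If $|\tilde{\mathcal T}|\le\theta/4$, stop and output $z$.

If the method does not stop, then $|\mathcal T(z)|\ge\theta/8$, so $|z-z^*|\ge\theta/(8\Lambda)$ and
$$\mathcal T(z)\cdot(z-z^*)\ge\frac{\gamma\theta^2}{64\Lambda^2}.$$
Also $|z-z^*|\le2R$ and $|\mathcal T(z)|\le2\Lambda R$. We can thus fix $\theta'$ in advance, of polynomial length, so that $\tilde{\mathcal T}\cdot(z-y)>0$ whenever $|y-z^*|\le\theta'$. Cut with normal $\tilde{\mathcal T}$.

Every cut retains the ball of radius $\theta'$ about $z^*$. After polynomially many cuts, using numbers of polynomial length, the method would enclose this ball in an ellipsoid of smaller volume (Grötschel et al. 1988, Theorem 3.2.1). It must therefore stop earlier. □

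## Appendix 3: Proof of Lemma 5

Couple the systems for different $N$ by using the same copies of $\tau$. A drop of size $a$ lowers the level by $a$ times an average of $N$ copies of $\tau$, which tends to $a$ almost surely and in $L^2$. A source moves the level toward its hedging point by up to $N\tau$. Cycle lengths are independent and identically distributed, with a mean $T_N$ that does not depend on the graph. We take $\Theta=ZT_N$.

*Part (a).* Consider a cycle that draws an arc $(u,v)$ whose sink has hedging point $y$. Suppose that it leaves its source at level $x$ if the source is $u$, and at level $x'$ if the source is $v$. Truncate at $N$ the cost incurred after the source, and let $C_N(x,x',y)$ be $Z$ times its expectation. This function does not depend on the graph. We claim that

$$C_N\ge g-2\kappa\eta\quad\text{on }\mathbf R^3\text{ for all large }N.\tag{A.4}$$

Otherwise there are violating points $p_N$ along a subsequence, converging to some $p=(x,x',y)\in[-\infty,\infty]^3$. The function $g$ extends continuously to this cube. If $x$ or $x'$ is $+\infty$, the test $\omega_U$ forces $C_N(p_N)\to\infty$, a contradiction.

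In the remaining cases, the levels during waits and slow sinks converge in $[-\infty,\infty)$ to those given by Table 1. Extend $f$ to $-\infty$ by its limit. It is nonnegative and lower semicontinuous, so Fatou's lemma gives $\liminf C_N(p_N)\ge C(p)$, with $C(p)$ defined by Eq. 5.1. Condition (i) also holds at $p$. Indeed, either $C(p)=\infty$, or $C(p)$ is the limit of the values of $C$ as the infinite coordinates are replaced by finite ones tending to them. Thus $\liminf C_N(p_N)\ge g(p)-\kappa\eta$, again a contradiction. This proves (A.4).

Now fix $z$, and condition on the history before a cycle and on the holding time of its source. These are independent of the arc, the route and the later holding times. For each vertex $u$, they determine the level $x_u$ at which source $u$ would be left if it were chosen. The terms in $h$ cancel between opposite arcs. By (A.4), $Z$ times the conditional mean of the truncated cost is therefore at least

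$$C_0-2\kappa\eta+\kappa\min_{s\in[0,1]^{\mathcal V}}\frac1{2|\mathcal E|}\sum_{(u,v)}\chi_0(z_{uv})(s_u-s_v).\tag{A.5}$$

The strong laws for bounded martingale differences and for the cycle lengths show that (A.5) is also a lower bound for $\Theta\langle f\rangle_z$. Moreover, $\langle f\rangle_z\le J_f(z)$.

The function minimized in (A.5) is linear in $s$, so a minimizer $s\in\{0,1\}^{\mathcal V}$ can be read off from the signs of its coefficients. Only arcs with $s_u=0$ and $s_v=1$ contribute negatively, and there is one such arc for each cut edge. The minimum is thus at least $-\mathrm{cut}(s)/2$.

*Part (b).* Take a maximum cut $s$. Give source $u$ the hedging point $x^{s_u}$, and give sink $(u,v)$ the hedging point $y^t$ with $t=(1-s_u)s_v$. Call this vector $z^\circ$. By (ii), the average of $C$ over the arcs is at most $C_0-\frac\kappa2\mathrm{cut}^*+\kappa\eta$. We show that $\Theta J_f(z^\circ)$ exceeds this average by at most $o(1)$ as $N\to\infty$, uniformly in the graph.

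Let $R=\max(x^0,x^1,y^0,y^1)$. Compare cycle $k$, after its source, with a reference copy that uses the same route and holding times but leaves the source exactly at its hedging point. The absolute level of the copy is at most
$$B_k=R+\text{(total decrease in the drops and the wait of cycle }k).$$
As $N\to\infty$, both $B_k$ and the duration of the copy converge in $L^2$. Its cost is at most $B_k+3$ times that duration, and is therefore uniformly integrable. The cost converges almost surely, since $f$ is continuous at the limiting levels of waits and slow sinks. Only four triples of hedging points occur. Hence $Z$ times the mean cost of the copy tends to the average of $C$, uniformly in the graph.

Let $D_k$ be the distance between the actual level and the hedging point when the source of cycle $k$ is left. For the rest of the cycle, the actual level and the reference level differ by at most $D_k$. If $\tau_{k+1}/N$ is the next source holding time, then
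$$D_{k+1}\le(D_k+\zeta_k)^+,\qquad\zeta_k=\max(B_k+R-N\tau_{k+1},-1).$$
The $\zeta_k$ are independent and identically distributed, their law does not depend on the graph, and $\zeta_k\to-1$ in $L^2$.

Thus $D_k$ is dominated by a Lindley recursion. By the bound of Kingman (1962), its stationary version $\hat D$ satisfies
$$E\hat D\le\frac{\operatorname{Var}\zeta}{2|E\zeta|}\to0 .$$
It follows that $P(\hat D>0)\le P(\hat D>1/2)+P(\zeta>-1/2)\to0$.

After the source, the actual cost exceeds the reference cost by at most $D_k+3I_{\{D_k>0\}}$ times the duration. That duration is independent of the current value of the dominating recursion. The next source costs at most $(B_k+D_k+3)\tau_{k+1}/N$. By the ergodic theorem, the long-run averages of both error terms are $o(1)$.

For $f=\ell$, the same estimates apply separately to $x^+$ and to $I_{\{x<0\}}$, so they bound $H+3P_{blog}$. Taking $N$ large completes the proof. □

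## Appendix 4: Construction of the gadgets

*Proof of Lemma 6*

*Step 1: quadratic interactions of both signs.* Convolve $\Psi$ with a smooth probability density whose compact support is so small that the result is still nonconstant. The result is smooth and bounded, so its second derivative takes both signs. Translating the density and multiplying it by a constant gives positive measures $\nu_+$ and $\nu_-$ for which $t\mapsto\int\Psi(t+a)\,\nu_\pm(da)$ has second derivative $\pm2$ at $t=0$.

By Taylor's theorem, there are a rational $\theta\in(0,1)$ and constants $\beta_\pm,\gamma_\pm$ with

$$\max_{|t|\le\theta}\Big|\int\Psi(t+a)\,\nu_\pm(da)-(\pm t^2+\beta_\pm t+\gamma_\pm)\Big|<\frac{\eta\theta^2}{2}.\tag{A.6}$$

Since $\Psi$ is bounded and Lipschitz, the strict inequality survives discretization. We may thus assume that $\nu_\pm$ have finitely many rational atoms and rational masses, and that $\beta_\pm$ are rational. Put $\nu=|\nu_+|+|\nu_-|$ and $\beta=\beta_++\beta_-$.

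*Step 2: the gadget.* Choose an integer $A\ge2+2\|\Psi\|_\infty+\max|a|$, where $a$ ranges over the atoms of $\nu_\pm$. Let $I=[A,A+\theta]$ and $I'=[2A,2A+\theta]$. These are the intended ranges of the hedging points of sinks and sources. Write $A+\hat y$ for the projection of $y$ onto $I$, and $2A+\hat x$ for the projection of $x$ onto $I'$.

Choose positive rationals $p,p'$ with $p-p'=-\beta$ and $p+p'\ge\nu$, and put
$$B(y)=p|y-A|+p'|y-A-\theta|=B(A)-\beta\hat y+(p+p')\operatorname{dist}(y,I).$$
Choose an integer $\Lambda$ with $\nu\max_{[0,A+\theta]}B\le\Lambda\eta\theta^2$, and choose $\omega_W$ so that
$$W(y)=|y-A-\theta|+B(y)/\Lambda .$$
Let $\lambda'$ be $\nu_+$ shifted to the right by $A$. Let $\lambda$ be $\nu_-$ shifted to the right by $A$, plus an atom of mass $\Lambda$ at 0.

The two integrals in Eq. 5.1 are now Lipschitz in $x$ and in $x'$, uniformly in $y$. Choose positive rationals $q,q'$ with $q-q'=\beta/2$ and with $q+q'$ larger than these Lipschitz constants. Choose $\omega_U$ so that
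$$U(x)=q|x-2A|+q'|x-2A-\theta|=U(2A)+\tfrac\beta2\hat x+(q+q')\operatorname{dist}(x,I').$$
Projecting $x$ and $x'$ onto $I'$ then does not increase $C$. Our lower bound will depend only on these projections, so we assume from now on that $x,x'\in I'$.

*Step 3: the cost.* Put $Y=\min(y,e+\tau)$. Use $|x|\ge x$ for the running cost, together with the identity $|Y-A-\theta|=A+\theta-Y+2(Y-A-\theta)^+$. Since $E\tau=1$, the terms linear in $e$ cancel, and we obtain

$$G(e,y)\ge A+\theta+\Psi(y-e)+2E(Y-A-\theta)^++\frac{EB(Y)}{\Lambda},\tag{A.7}$$

with equality if $e,y\ge0$.

The atom of $\lambda$ at 0 contributes

$$\Lambda G(x,y)\ge\Lambda(A+\theta)+B(\min(x,y)).\tag{A.8}$$

Indeed, if $y\le x$, then $Y=y$ and $\Psi(y-x)=0$. If $y>x$, then $Y\ge x$, so $B(Y)\ge B(x)$ and $2(Y-A-\theta)\ge\|\Psi\|_\infty$. For $y\in I$, equality holds in (A.8).

By (A.7), the other atoms of $\lambda$ and $\lambda'$ contribute at least $\nu(A+\theta)+\Xi(y)$, where
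$$\Xi(y)=\int\Psi(y-A-\hat x+a)\,\nu_-(da)+\int\Psi(y-A-\hat x'+a)\,\nu_+(da).$$
All their entry levels are nonnegative. For $y\in I$ we therefore have $0\le Y\le A+\theta$, and their contribution exceeds this bound by at most $\eta\theta^2$.

Since $\operatorname{dist}(x,I)\ge2\|\Psi\|_\infty$,
$$|\Xi(y)-\Xi(A+\hat y)|\le\nu\min\{\operatorname{dist}(y,I),2\|\Psi\|_\infty\}\le\nu\operatorname{dist}(\min(x,y),I).$$
The points $y$ and $\min(x,y)$ have the same projection onto $I$, and $p+p'\ge\nu$. The distance term of $B$ in (A.8) therefore absorbs this difference. Hence $C\ge\tilde C$ for all $y$, and $C\le\tilde C+\eta\theta^2$ for $y\in I$, where
$$\tilde C=(\nu+\Lambda)(A+\theta)+B(A)+2U(2A)+\Xi(A+\hat y)-\beta\hat y+\tfrac\beta2(\hat x+\hat x').$$

Apply (A.6) with $t=\hat y-\hat x$ for $\nu_-$ and with $t=\hat y-\hat x'$ for $\nu_+$. The terms in $\hat y^2$ cancel, and so do the terms $\beta\hat y$. For a constant $C_0$, this leaves
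$$\big|\tilde C-C_0-2\hat y(\hat x-\hat x')-h(x)+h(x')\big|\le\eta\theta^2,\qquad h(x)=-\hat x^2+\tfrac12(\beta_+-\beta_-)\hat x .$$
Definition 1 now holds with $\kappa=2\theta^2$, $\chi(x)=\hat x/\theta$, $\chi_0(y)=\hat y/\theta$, $x^s=2A+s\theta$ and $y^t=A+t\theta$. □

*Proof of Lemma 7* Let $\lambda$ be a unit mass at 1 and $\lambda'$ a unit mass at 0. Choose the tests so that

$$W(e)=\ell(e)+\ell(e-2)=\begin{cases}6&e<0,\\ e+3&0\le e<2,\\ 2e-2&e\ge2,\end{cases}$$

$$U(x)=3\ell(x-1)+\ell(x-2)=\begin{cases}12&x<1,\\3x&1\le x<2,\\4x-5&x\ge2.\end{cases}$$

Then
$$C(x,x',y)=W(\min(x-1,y))+W(\min(x',y))+U(x)+U(x').$$
Take $h=0$, and let $\chi=\chi_0$ be the ramp on $[1,2]$. Note that $U\ge3$ and $W\ge2$ everywhere, and that $W\ge3$ on $(-\infty,2)$.

We first verify (i). If $x\notin[1,3)$, then $U(x)\ge7$, so $C\ge14>g$. Suppose that $1\le x<3$. Then
$$W(\min(x-1,y))\ge3+\chi(y)\chi(x).$$
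For $y\le1$ this holds because $\chi(y)=0$. For $y>1$ it holds because $\chi(x)\le\min(x-1,y)<2$. Also
$$W(\min(x',y))\ge3-\chi(y)\chi(x'),$$
because the left side is below 3 only if $x',y\ge2$, and then the right side equals 2. Adding these bounds and $U(x)+U(x')\ge6$ gives $C\ge g$.

For (ii), first take $x^0=1$, $x^1=2$, $y^0=0$ and $y^1=2$. Then $C(x^s,x^{s'},y^0)=12$ for all $s,s'$, and $C(x^0,x^1,y^1)=11$. Now increase all four numbers by $\eta/12$. The right slopes of $W$ and $U$ are at most 2 and 4, so $C$ increases by at most $\eta$. After this change no wait has limiting level 0. □
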